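# When can a gapped quantum chain sustain long-range conditional correlations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks represent the measurement distribution of a quantum state efficiently when its conditional correlations are short-range. Even the ground state of a gapped chain can violate this condition. How robust can such a violation be? We prove a finite-size criterion: in any gapped chain and any product basis, measurement-induced entanglement either stays above a constant at every length or decays exponentially. An arbitrarily small random tilt of the measurement axes always produces the second alternative, with a decay length polynomial in the inverse tilt. For sign-free chains no tilt is needed, which settles the one-dimensional case of a question of Yang, Soleimanifar, Bergamaschi and Preskill. In both settings the wavefunction, including its phases, is approximated by a restricted Boltzmann machine of polynomial size. Without the tilt this fails for some gapped chains unless $\mathsf{NC}^1\subseteq\mathsf{TC}^0$. We assume neither translation invariance nor finite bond dimension.

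## I. Introduction

A neural quantum state stores an $n$-qubit state $|\psi\rangle$ as a network that computes the amplitudes $\psi(x)=\langle x|\psi\rangle$ in a product basis. The original architecture [2] is the restricted Boltzmann machine (RBM),

$$\psi_w(x)=e^{\sum_i a_ix_i}\prod_{j=1}^{n_h}\Big(1+e^{b_j+\sum_i w_{ij}x_i}\Big),\tag{1}$$

which has complex parameters and one layer of $n_h$ hidden units.

Yang, Soleimanifar, Bergamaschi and Preskill [1] related the efficiency of neural representations to the conditional mutual information (CMI) $I(\mathsf A:\mathsf C|\mathsf B)$ of the distribution $p(x)=|\psi(x)|^2$. If the CMI decays exponentially with the width of $\mathsf B$, then $p$ has a shallow representation. A spectral gap does not guarantee this decay. Measuring the cluster state in a suitable basis swaps entanglement along the whole chain, and the CMI stays constant. However, it is shown in [1] that rotating this basis restores exponential decay.

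This paper asks whether that fragility is special to the cluster state. A gapped chain might conceivably show any of the following behaviors:

1. Its measurement-induced correlations decay, but only slowly, for example as a power law.
2. They remain long-range for all bases near a given one, because a code protects the swapped entanglement.
3. They are long-range although all amplitudes are non-negative.

The third possibility is raised as an open problem in [1]. We rule out all three in one dimension. Our results are as follows.

**Result 1.** In a gapped chain, if measurement-induced entanglement is below a fixed constant across all intervals of length $\ell_0$, then it decays exponentially on a length $\mathcal O(\ell_0)$. The wavefunction, with its phases, then has an efficient RBM approximation.

These statements are Theorems II.2 and II.3. They are proved in Appendices B and C.

**Result 2.** Take any gapped chain and any product basis, and tilt each axis independently by a random angle of order $\delta$. The CMI then decays exponentially on a length $\mathrm{poly}(1/\delta)$.

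This is Theorem II.4, proved in Appendix D.

**Result 3.** The ground state of every gapped sign-free chain has exponentially decaying CMI in the computational basis.

This is Theorem II.5, proved in Appendix E.

Section III shows that the hypotheses of Result 2 are needed. Tilts within a plane do not suffice, and neither does a common rotation of all qubits. With no tilt at all, polynomial-size RBMs can fail, under a standard complexity assumption.

These questions also belong to the study of measurement-induced entanglement [3–5] and of the purification of quantum trajectories [6–10]. Exponential decay for typical gapped chains in generic bases has been expected on the strength of matrix product state (MPS) arguments [5]. The results here are proved for every gapped chain, with constants independent of its length.

## II. Short-range conditional correlations

Consider qubits $1,\dots,n$ on an open chain. Let $\rho_k$ be the reduced state of $|\psi\rangle$ on the interval $(k,n]$. Logarithms are natural. We use only two properties of the state.

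**Definition II.1 (Clustering state).** A unit vector $|\psi\rangle$ is a *clustering state* with parameters $K,S_0\ge1$ and integer $\xi\ge1$ if $S(\rho_k)\le S_0$ for all $k$, and

$$|\langle OO'\rangle-\langle O\rangle\langle O'\rangle|\le Ke^{-g/\xi}\|O\|\|O'\|\tag{2}$$

for all $k,g\ge0$, all operators $O$ on $[1,k]$, and all operators $O'$ on $(k+g,n]$.

By a *gapped chain* we mean a Hamiltonian with bounded, finite-range interactions, a unique ground state, and a gap bounded below independently of $n$. Its ground state is a clustering state whose parameters depend only on the range, strength and gap. The entropy bound is Hastings' area law [11]. The bound (2) follows from [12, Theorem 4.1], whose prefactor depends only on the boundaries of the supports. Throughout, $C$, $c$ and all other *constants* are positive and depend only on $K,\xi,S_0$.

A *product measurement* measures qubit $j$ along a unit vector $\hat n_j\in\mathbb R^3$. The axes are independent random variables, so a fixed basis is a special case. For an interval $\mathsf B$, let $\mathsf A$ and $\mathsf C$ be all qubits to its left and to its right. A *record* $x$ consists of the axes and outcomes on $\mathsf B$. It leaves a pure state on $\mathsf{AC}$, with marginal $\rho_{\mathsf A|x}$. Define the measurement-induced entanglement and a convenient proxy for it by

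$$\mathrm{MIE}(\mathsf B)=\mathbb E_x\,S(\rho_{\mathsf A|x}),\qquad \mathcal E(\mathsf B)=\mathbb E_x\big(1-\|\rho_{\mathsf A|x}\|_\infty\big).$$

Holevo's bound gives $I(\mathsf A:\mathsf C|\mathsf B)\le\mathrm{MIE}(\mathsf B)$, where the CMI is averaged over the axes if they are random. By data processing, the bound also holds for subsets of $\mathsf A$ and $\mathsf C$. Hence exponential decay of the MIE implies approximate conditional independence in the sense of [1]. Lemma A.4 shows that $\mathcal E\le\mathrm{MIE}\le C\sqrt{\mathcal E}$.

**Theorem II.2 (Finite-size criterion).** There are constants $\epsilon_0,c,C$ such that the following holds for every clustering state, every product measurement and every integer $\ell_0\ge1$. If $\mathcal E(\mathsf B)\le\epsilon_0$ for all intervals of length $\ell_0$, then all intervals satisfy

$$I(\mathsf A:\mathsf C|\mathsf B)\le\mathrm{MIE}(\mathsf B)\le Ce^{-c|\mathsf B|/\ell_0}.$$

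Consider a family of gapped chains, and take the supremum of the MIE over all system sizes and all intervals of length $\ell$. This supremum either exceeds $\epsilon_0$ for every $\ell$ or decays exponentially. Power laws and stretched exponentials cannot occur.

The CMI constrains only the magnitudes $|\psi(x)|$. The MIE also constrains the phases.

**Theorem II.3 (RBM from short-range MIE).** Fix a product basis and $0<\epsilon<1$. Split the chain into consecutive blocks $\mathsf B_1,\dots,\mathsf B_N$ of length at most $\ell$, and suppose $\sum_i\sqrt{\mathcal E(\mathsf B_i)}\le\epsilon$. Then there is an RBM with $\|\psi_w-\psi\|\le2\epsilon$ that has at most $n4^\ell$ hidden units, each coupled to at most $2\ell$ consecutive qubits. In particular, if $\mathrm{MIE}(\mathsf B)\le Ce^{-|\mathsf B|/\zeta}$ for all intervals, with $\zeta\ge1$, then $(n/\epsilon)^{\mathcal O(\zeta)}$ hidden units suffice.

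The closest predecessor of Theorem II.2 is due to Aragonés-Soria, Åberg, Park and Kastoryano [13]. For a translation-invariant injective MPS of finite bond dimension, they show that the MIE decays exponentially when the tensors satisfy a purity condition, and that this condition is generic. Their work builds on [6, 7]; see also [8]. We share with [7, 13] the use of the area spanned by two vectors as a measure of impurity.

Those arguments rely on finite dimension. A gapped ground state generally has unbounded Schmidt rank, and the finite-dimensional characterization of purification fails in infinite dimensions [9]. Truncating to an MPS does not immediately help, because the decay rate could deteriorate as the bond dimension grows. Our new ingredient is a reset lemma. It says that a Schmidt vector of weight $e^{-m}$ returns to the dominant part of the Schmidt spectrum within $\mathcal O(m)$ sites, whatever the measurement. It plays the role of a state-dependent drift condition for a Markov chain [14].

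General conversions from tensor networks to neural networks produce deep architectures [15, 16]. An RBM is more restrictive: even the AKLT state has no short-range RBM in its usual basis [17]. A basis-dependent criterion for representation by RBMs of bounded connectivity is given in [18]. We are not aware of an earlier polynomial bound on RBM size that covers all gapped chains, for any choice of product basis.

We now give two mechanisms that enforce the criterion.

### A. Tilted measurement axes

Call a product measurement *$\delta$-spread* if $\mathbb E[\hat n_j\hat n_j^{T}]\succeq\delta^2\mathbb 1$ for every $j$. For example, start from any product basis and draw each axis uniformly from the cap of angular radius $r\le1$ around the original axis. This measurement is $\delta$-spread with $\delta=\Theta(r)$. Random Pauli bases have $\delta^2=1/3$.

**Theorem II.4 (A small tilt removes long-range conditional correlations).** There are constants $C,\kappa$ such that every clustering state and every $\delta$-spread measurement satisfy

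$$I(\mathsf A:\mathsf C|\mathsf B)\le\mathrm{MIE}(\mathsf B)\le Ce^{-|\mathsf B|/\zeta},\qquad\zeta=C\delta^{-\kappa},\tag{3}$$

for all intervals. Moreover:

1. With probability at least $1-\epsilon$ over the axes, the wavefunction in the sampled basis is within $2\epsilon$ of an RBM with $(n/\epsilon)^{\mathcal O(\zeta)}$ hidden units.
2. Some realization of the axes, regarded as a fixed basis, satisfies (3) on all intervals simultaneously.

The tilt does not have to grow with $n$. By part 2, bases with short-range MIE are dense, where the distance between two bases is the largest angle between corresponding axes.

Such bases also form an open set. If $\mathcal E\le\epsilon_0/4$ at length $\ell_0$, then by Lemma A.4(ii) the criterion holds for every basis within angle $\sqrt{\epsilon_0}/\ell_0$.

Theorem II.4 extends the decay found in [1] for the rotated cluster state and for random shallow circuits to arbitrary gapped chains. To verify the criterion we track the top Schmidt coefficient, as in [1, 3], and use the informational completeness of the randomized measurement. In finite dimensions, informational completeness was used to prove purification in [10].

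### B. Sign-free chains

A Hamiltonian is *sign-free* if its off-diagonal entries in the computational basis are non-positive. Its ground state, when unique, can be chosen with $\psi(x)\ge0$.

**Theorem II.5 (Sign-free chains have short-range conditional correlations).** Every clustering state with non-negative amplitudes satisfies

$$I(\mathsf A:\mathsf C|\mathsf B)\le\mathrm{MIE}(\mathsf B)\le Ce^{-c|\mathsf B|}$$

in the computational basis. It is within $2\epsilon$ of an RBM with $\mathrm{poly}(n/\epsilon)$ hidden units.

Hastings [19] proved superpolynomial decay for non-negative chains whose correlations vanish exactly beyond a finite distance. Sign-free stabilizer states are treated in [4], and [1] gives numerical evidence for other models. Theorem II.5 removes the assumption of zero correlation length and gives an exponential rate.

The proof compares $|\psi\rangle$ with a state that has exact local Markov properties on many disjoint blocks. Positivity and the area law give the two states a constant overlap. Clustering then forces $|\psi\rangle$ to be nearly Markov on one of the blocks.

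## III. Long-range conditional correlations

Each state in this section is prepared by a one-dimensional circuit of constant depth. It is therefore the ground state of a gapped chain.

### A. Encoded cluster states

Encoding each qubit of the cluster state shows how far Theorem II.4 can be pushed.

**Proposition III.1 (Limits of tilting).** For each item below there is a gapped chain such that the stated bound holds on intervals $\mathsf B$ of unbounded length.

1. $\mathcal E(\mathsf B)\ge1/4$ whenever all axes lie in the $XY$ plane.
2. $\mathcal E(\mathsf B)\ge1/4$ whenever all qubits are measured along a common axis.
3. For a given odd $d$, $\mathcal E(\mathsf B)\ge\frac14(1-r^{d+1})^{2|\mathsf B|/d}$ whenever all axes are within angle $r\le1$ of the $X$ axis.

The proof is in Appendix F. Item 1 is the usual quantum wire [20], and item 2 uses a decoherence-free subspace [21]. Item 3 uses a repetition code. It shows that the MIE length can grow as any prescribed power of $1/\delta$. So the polynomial dependence in (3) is necessary, and the exponent $\kappa$ must depend on the parameters of the state.

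### B. An obstruction in a fixed basis

The rotated cluster state has an efficient recurrent representation at every angle [1]. For RBMs, however, a fine-tuned basis can be an obstruction even when all-to-all couplings are allowed.

Call an RBM *succinct* if it has $\mathrm{poly}(n)$ hidden units and the numbers $e^{a_i},e^{b_j},e^{w_{ij}}$ are Gaussian rationals with $\mathrm{poly}(n)$ bits. For constant $\zeta$ and $\epsilon=1/\mathrm{poly}(n)$, the RBMs constructed for Theorem II.3 are succinct.

**Proposition III.2 (The tilt cannot be omitted).** Unless $\mathsf{NC}^1\subseteq\mathsf{TC}^0$ for non-uniform circuits, there is a gapped chain whose ground states in the computational basis are not approximated within $1/4$, up to normalization, by any family of succinct RBMs.

This is also proved in Appendix F. By Theorem II.4, the same states have succinct RBMs after a random tilt of any fixed size.

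## IV. Outlook

In a gapped chain, long-range conditional correlations require both a sign structure and a fine-tuned basis. Several questions remain.

*Constants and training:* Our constants are large, especially in Theorem II.5, and our RBM results concern existence only. Is the decay length of a sign-free chain polynomial in the inverse gap? Does a random tilt help variational training for general chains, as rotation does for the cluster state in [1]?

*The CMI alone:* The dichotomy of Theorem II.2 concerns the MIE. We do not know whether the CMI can decay slowly in a basis where the MIE stays constant.

*Higher dimensions:* Rings and ladders can be relabeled as open chains with finite-range interactions, so our RBM results cover them. Theorem II.4 should not be expected to hold in two dimensions, where random shallow circuits generate long-range MIE [22]. The sign-free question of [1] is not resolved here beyond one dimension.

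## References

[1] T.-H. Yang, M. Soleimanifar, T. Bergamaschi, J. Preskill, *When can classical neural networks represent quantum states?*, arXiv:2410.23152.

[2] G. Carleo, M. Troyer, Science 355, 602 (2017).

[3] J. Napp, R. La Placa, A. Dalzell, F. Brandão, A. Harrow, Phys. Rev. X 12, 021021 (2022).

[4] C.-J. Lin, W. Ye, Y. Zou, S. Sang, T. Hsieh, Quantum 7, 910 (2023).

[5] Z. Cheng, R. Wen, S. Gopalakrishnan, R. Vasseur, A. Potter, arXiv:2312.11615.

[6] H. Maassen, B. Kümmerer, *Purification of quantum trajectories*, arXiv:quant-ph/0505084.

[7] T. Benoist, M. Fraas, Y. Pautrat, C. Pellegrini, Probab. Theory Relat. Fields 174, 307 (2019).

[8] M. Bompais, N. Amini, J. Garrahan, M. Guţă, *The rate of purification of quantum trajectories*, arXiv:2601.14023.

[9] F. Girotti, A. Vitale, *Purification of quantum trajectories in infinite dimensions*, arXiv:2509.13377.

[10] T. Benoist, S. Lill, C. Vogel, *Invariant measures of randomized quantum trajectories*, arXiv:2603.28664.

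[11] M. Hastings, J. Stat. Mech. P08024 (2007).

[12] B. Nachtergaele, R. Sims, *Locality estimates for quantum spin systems*, arXiv:0712.3318.

[13] Y. Aragonés-Soria, J. Åberg, C.-Y. Park, M. Kastoryano, *Classical restrictions of generic matrix product states are quasi-locally Gibbsian*, arXiv:2010.11643.

[14] S. Meyn, R. Tweedie, Ann. Appl. Probab. 4, 149 (1994).

[15] Y. Huang, J. Moore, arXiv:1701.06246.

[16] O. Sharir, A. Shashua, G. Carleo, Phys. Rev. B 106, 205136 (2022).

[17] J. Chen, S. Cheng, H. Xie, L. Wang, T. Xiang, arXiv:1701.04831.

[18] N. Paul, K. Chen, J. Jiang, H. Zhao, D. Luo, arXiv:2610.00505.

[19] M. Hastings, *How quantum are non-negative wavefunctions?*, arXiv:1506.08883.

[20] R. Raussendorf, H. Briegel, Phys. Rev. Lett. 86, 5188 (2001).

[21] P. Zanardi, M. Rasetti, Phys. Rev. Lett. 79, 3306 (1997).

[22] M. McGinley, W. W. Ho, D. Malz, arXiv:2410.23248.

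[23] F. Brandão, M. Horodecki, Commun. Math. Phys. 333, 761 (2015).

[24] N. Le Roux, Y. Bengio, Neural Comput. 20, 1631 (2008).

[25] W. Hesse, E. Allender, D. Barrington, J. Comput. Syst. Sci. 65, 695 (2002).

[26] J. Kilian, *Founding cryptography on oblivious transfer*, STOC 1988.

[27] D. Barrington, J. Comput. Syst. Sci. 38, 150 (1989).

## Appendix A: Preliminaries

### 1. Notation

For a record $x$ and a vector $v$, write $v_x=\langle x|v\rangle$ for the unnormalized vector on the unmeasured qubits. The symbol $\sum_x$ denotes a sum over outcomes together with an average over axes. Thus $\sum_x\|v_x\|^2=\|v\|^2$, and sums over disjoint intervals factorize. Put $p_x=\|\psi_x\|^2$, so that $\mathbb E_x=\sum_xp_x$. Records with $p_x=0$ are omitted.

Let $\mathcal S_k$ be the support of $\rho_k$. Negative powers of $\rho_k$ are taken on $\mathcal S_k$. Let $\mathcal S_k^m$ be the span of the eigenvectors with eigenvalue at least $e^{-m}$. By the Schmidt decomposition, $\mathcal S_k$ consists of the vectors $u=\langle a|\psi\rangle$ with $a$ a vector on $[1,k]$, and

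$$u\in\mathcal S_k^m\quad\Longrightarrow\quad u=\langle a|\psi\rangle\ \text{ for some $a$ with }\ \|a\|^2\le e^m\|u\|^2.\tag{A1}$$

If $u\in\mathcal S_k$ and $x$ is a record on $(k,k+g]$, then $u_x\in\mathcal S_{k+g}$. We fix

$$t=\frac1{2\xi},\qquad s=\frac t8.$$

### 2. Consequences of clustering

Estimates of the following kind are familiar from proofs of the area law [11, 23]. We prove the versions we need.

**Lemma A.1 (Forgetting).** Let $u\in\mathcal S_k^m$ be a unit vector, and let $\sigma$ be its reduced state on $(k+g,n]$. Then $\sigma\preceq e^m\rho_{k+g}$ and $\|\sigma-\rho_{k+g}\|_1\le Ke^{m-g/\xi}$.

*Proof.* Take $a$ from (A1) and put $O=|a\rangle\langle a|$. Then $0\preceq O\preceq e^m$ and $\langle O\rangle=1$. Also $\operatorname{tr}(\sigma O')=\langle OO'\rangle$ for every $O'$ on $(k+g,n]$. Taking $O'\succeq0$ gives the first claim, and (2) gives the second. ∎

**Lemma A.2 (Schmidt tails).** There is a constant $M_0\ge1$ with $\operatorname{tr}\rho_k^{1-t}\le M_0$ for all $k$. In particular, the eigenvalues of $\rho_k$ below $\mu$ sum to at most $M_0\mu^t$.

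*Proof.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\rho_k$. We claim that for all integers $g\ge0$,

$$\sum_{i>2^g}\lambda_i\le Ke^{S_0-g/\xi}.$$

For $g\ge k$ the sum vanishes. For $g<k$, the top eigenvector of $\rho_{k-g}$ lies in $\mathcal S_{k-g}^{S_0}$ by the entropy bound. Its reduced state $\sigma$ on $(k,n]$ has rank at most $2^g$. Testing Lemma A.1 against the projector onto $\ker\sigma$ proves the claim.

Hölder's inequality now gives

$$\sum_{2^g<i\le2^{g+1}}\lambda_i^{1-t}\le2^{gt}\big(Ke^{S_0-g/\xi}\big)^{1-t}.$$

This is summable in $g$, because $(1-t)/\xi\ge t>t\log2$. ∎

**Lemma A.3 (Trace-norm clustering).** For $\mathsf A=[1,k]$ and $\mathsf C=(k+g,n]$,

$$\|\rho_{\mathsf{AC}}-\rho_{\mathsf A}\otimes\rho_{\mathsf C}\|_1\le\beta(g):=Ke^{-g/(2\xi)}+4\sqrt{M_0}\,e^{-tg/(8\xi)}.$$

*Proof.* Project $\mathsf A$ onto the eigenvectors of $\rho_{\mathsf A}$ with eigenvalue at least $\mu=e^{-g/(4\xi)}$. By Lemma A.2 and the gentle measurement lemma, each of the two states changes by at most $2\sqrt{M_0\mu^t}$. The projected difference is a sum of at most $\mu^{-2}$ blocks $|i\rangle\langle j|\otimes\Delta_{ij}$. By (2), $\|\Delta_{ij}\|_1\le Ke^{-g/\xi}$. ∎

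### 3. Measures of post-measurement entanglement

View $\psi_x$ as a matrix between $\mathsf A$ and $\mathsf C$, with singular values $\nu_1\ge\nu_2\ge\cdots$. Then

$$\mathcal E(\mathsf B)=\sum_x\sum_{i\ge2}\nu_i(\psi_x)^2=\sum_x\operatorname{dist}(\psi_x,\text{product vectors})^2.\tag{A2}$$

We use (A2) to define $\mathcal E$ for unnormalized vectors as well.

**Lemma A.4.** The following hold.

(i) $\mathcal E(\mathsf B')\le\mathcal E(\mathsf B)$ if $\mathsf B\subseteq\mathsf B'$.

(ii) $\sqrt{\mathcal E(\mathsf B)}$ is a 1-Lipschitz function of $\psi$.

(iii) $\sum_x\nu_1(\psi_x)\nu_2(\psi_x)\le\sqrt{\mathcal E(\mathsf B)}$ for a unit vector $\psi$.

(iv) $\mathcal E(\mathsf B)\le\mathrm{MIE}(\mathsf B)\le C\sqrt{\mathcal E(\mathsf B)}$ for a clustering state.

*Proof.* Measuring more qubits maps product vectors to product vectors, which gives (i). Part (ii) follows from (A2) and the triangle inequality. Part (iii) is Cauchy–Schwarz. The lower bound in (iv) follows from $S(\rho)\ge-\log\|\rho\|_\infty\ge1-\|\rho\|_\infty$.

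For the upper bound, assume $\mathcal E>0$. Split off the top eigenvector by writing $\rho_{\mathsf A|x}=(1-\tau_x)|e_x\rangle\langle e_x|+\tau_x\omega_x$. Then $\mathbb E_x\tau_x=\mathcal E$, and the state $\omega=\mathbb E_x[\tau_x\omega_x]/\mathcal E$ satisfies $\omega\preceq\rho_{\mathsf A}/\mathcal E$. Concavity gives $\mathrm{MIE}\le h(\mathcal E)+\mathcal E\,S(\omega)$, where $h$ is the binary entropy. Positivity of relative entropy and Jensen's inequality give

$$S(\omega)\le-\operatorname{tr}(\omega\log\rho_{\mathsf A})\le\frac1t\log\operatorname{tr}(\omega\rho_{\mathsf A}^{-t})\le\frac1t\log\frac{M_0}{\mathcal E}.$$

Both terms in the bound on the MIE are therefore at most $C\sqrt{\mathcal E}$. ∎

## Appendix B: From one length scale to exponential decay

### 1. Setup

Let $\|u\wedge w\|=(\|u\|^2\|w\|^2-|\langle u|w\rangle|^2)^{1/2}$ be the norm on the exterior square. For $u,w\in\mathcal S_k$ and $0\le\ell\le n-k$, define

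$$F_{k,\ell}(u,w)=\sum_x\|u_x\wedge w_x\|,$$

where $x$ runs over records on $(k,k+\ell]$. This is a seminorm of $u\wedge w$. By Cauchy–Schwarz, $F_{k,\ell}(u,w)\le\|u\|\|w\|$.

For $0\le\ell\le n$, let $f(\ell)$ be the smallest number such that

$$F_{k,\ell}(u,w)\le f(\ell)\,\|\rho_k^{-s}u\|\,\|\rho_k^{-s}w\|\tag{B1}$$

for all $k\le n-\ell$ and all $u,w\in\mathcal S_k$. Since $\rho_k^{-s}\succeq1$ on $\mathcal S_k$, we have $f(\ell)\le1$. Set $f(\ell)=1$ for $\ell<0$.

### 2. Resetting the Schmidt weight

**Lemma B.1 (Reset).** Put $M=2M_0+K$. If $u\in\mathcal S_k^m$ is a unit vector and $2\xi m\le g\le n-k$, then

$$\sum_x\|\rho_{k+g}^{-2s}u_x\|^2\le M,$$

where $x$ runs over records on $(k,k+g]$.

*Proof.* Write $\rho=\rho_{k+g}$. The sum equals $\operatorname{tr}(\sigma\rho^{-t/2})$, with $\sigma$ as in Lemma A.1. Define $\mu$ by $\mu^{t/2}=e^{-m}$. Split $\rho^{-t/2}=O_\ge+O_<$ according to whether the eigenvalue of $\rho$ is at least $\mu$.

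Since $\|O_\ge\|\le e^m$, Lemmas A.1 and A.2 give

$$\operatorname{tr}(\sigma O_\ge)\le\operatorname{tr}\rho^{1-t/2}+Ke^{2m-g/\xi}\le M_0+K.$$

Since $\sigma\preceq e^m\rho$, we also have

$$\operatorname{tr}(\sigma O_<)\le e^m\sum_{\lambda_i<\mu}\lambda_i^{1-t/2}\le e^m\mu^{t/2}M_0=M_0.\qquad∎$$

**Lemma B.2 (Restarting the measurement).** For unit vectors $u,w\in\mathcal S_k^m$ and $2\xi m\le g\le\ell\le n-k$,

$$F_{k,\ell}(u,w)\le f(\ell-g)\sqrt{M\,F_{k,g}(u,w)}.\tag{B2}$$

Moreover,

$$F_{k,g}(u,w)\le e^m\sqrt{\mathcal E((k,k+g])}.\tag{B3}$$

*Proof.* Write $\rho=\rho_{k+g}$, and take any $u',w'\in\mathcal S_{k+g}$. Subtracting a multiple of $u'$ from $w'$ leaves $u'\wedge w'$ unchanged, and can make $\rho^{-s}w'$ orthogonal to $\rho^{-s}u'$. Hence (B1) implies

$$F_{k+g,\ell-g}(u',w')\le f(\ell-g)\,\|\Gamma(u'\wedge w')\|,\qquad\Gamma=\rho^{-s}\otimes\rho^{-s}.$$

Since $\Gamma$ is self-adjoint, $\|\Gamma v\|^2\le\|v\|\|\Gamma^2v\|$ for every $v$. Therefore

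$$F_{k+g,\ell-g}(u',w')\le f(\ell-g)\,\|u'\wedge w'\|^{1/2}\big(\|\rho^{-2s}u'\|\|\rho^{-2s}w'\|\big)^{1/2}.$$

Apply this to each term of $F_{k,\ell}(u,w)=\sum_xF_{k+g,\ell-g}(u_x,w_x)$. Two applications of Cauchy–Schwarz, followed by Lemma B.1, give (B2).

For (B3), write $u=\langle a|\psi\rangle$ and $w=\langle b|\psi\rangle$ as in (A1). Then $u_x$ and $w_x$ are the images of $\bar a$ and $\bar b$ under the matrix $\psi_x$. Hence

$$\|u_x\wedge w_x\|\le\nu_1(\psi_x)\nu_2(\psi_x)\|a\|\|b\|.$$

Sum over $x$ and use Lemma A.4(iii). ∎

### 3. Proof of Theorem II.2

Choose an integer $m_0\ge1$ and then $\epsilon_0>0$ so that

$$2\sqrt M\sum_{m>m_0}e^{-s(m-1)+sm/2}\le\frac12,\qquad Me^{m_0}\sqrt{\epsilon_0}=\frac1{16}.\tag{B4}$$

Both are constants. Put $g=\max(\ell_0,2\xi m_0)$.

*Step 1: A renewal inequality.* Let $g\le\ell\le n-k$. For unit vectors $u,w\in\mathcal S_k^{m_0}$, the hypothesis of the theorem, Lemma A.4(i) and Lemma B.2 give

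$$F_{k,\ell}(u,w)\le\tfrac14f(\ell-g).$$

For unit vectors $u,w\in\mathcal S_k^m$ with integer $m>m_0$, we have

$$F_{k,\ell}(u,w)\le\sqrt M\,f(\ell-2\xi m).$$

This follows from (B2) when $2\xi m\le\ell$, and from $F_{k,\ell}\le1$ otherwise.

Now take any $u,w\in\mathcal S_k$ with $\|\rho_k^{-s}u\|=\|\rho_k^{-s}w\|=1$. Let $u^{\le m}$ be the projection of $u$ onto $\mathcal S_k^m$, and put $u^m=u^{\le m}-u^{\le m-1}$. Then $\|u^{\le m}\|\le1$ and $\|u^m\|\le e^{-s(m-1)}$. The same holds for $w$. Expand

$$u\wedge w=u^{\le m_0}\wedge w^{\le m_0}+\sum_{m>m_0}\big(u^m\wedge w^{\le m}+u^{\le m-1}\wedge w^m\big).$$

The triangle inequality and the two bounds above give

$$f(\ell)\le\tfrac14f(\ell-g)+2\sqrt M\sum_{m>m_0}e^{-s(m-1)}f(\ell-2\xi m).\tag{B5}$$

*Step 2: Solving the inequality.* Let $\theta=\min\{(\log2)/g,\ s/(4\xi)\}$, so that $\theta\ge c/\ell_0$. We claim that $f(\ell)\le2e^{-\theta\ell}$ for every integer $\ell\le n$.

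For $\ell<g$ this holds because $f\le1$ and $e^{\theta g}\le2$. For $\ell\ge g$, induction with (B4) and (B5) gives

$$f(\ell)\le2e^{-\theta\ell}\Big(\tfrac14e^{\theta g}+2\sqrt M\sum_{m>m_0}e^{-s(m-1)+2\theta\xi m}\Big)\le2e^{-\theta\ell}.$$

*Step 3: From pairs of vectors to entanglement.* Let $T$ be a matrix with rows $T_i$ and singular values $\nu_i$. Then

$$\Big(\sum_{i\ge2}\nu_i^2\Big)^2\le\sum_{i\ne j}\nu_i^2\nu_j^2=\sum_{i\ne j}\|T_i\wedge T_j\|^2.$$

The inequality follows from $\sum_i\nu_i^4\le\nu_1^2\sum_i\nu_i^2$. Both sides of the equality are $(\operatorname{tr}TT^\dagger)^2-\operatorname{tr}[(TT^\dagger)^2]$. It follows that $\sum_{i\ge2}\nu_i^2\le\sum_{i\ne j}\|T_i\wedge T_j\|$.

Let $\mathsf B=(k,k+\ell]$. Truncate the Schmidt decomposition at the cut $k$ to

$$\psi'=\sum_{\lambda_i\ge\mu}\sqrt{\lambda_i}\,e_i\otimes\phi_i.$$

This sum has at most $1/\mu$ terms, and $\|\psi-\psi'\|^2\le M_0\mu^t$. The rows of $\psi'_x$ are $\sqrt{\lambda_i}(\phi_i)_x$, so

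$$\mathcal E_{\psi'}(\mathsf B)\le\sum_{i\ne j}\sqrt{\lambda_i\lambda_j}\,F_{k,\ell}(\phi_i,\phi_j)\le f(\ell)\Big(\sum_{\lambda_i\ge\mu}\lambda_i^{1/2-s}\Big)^2\le\frac{f(\ell)}{\mu^2}.$$

Take $\mu=e^{-\theta\ell/4}$. Lemma A.4(ii) gives

$$\sqrt{\mathcal E(\mathsf B)}\le\sqrt2\,e^{-\theta\ell/4}+\sqrt{M_0}\,e^{-t\theta\ell/8}.$$

Lemma A.4(iv) completes the proof. ∎

## Appendix C: Decay of MIE implies an RBM representation

Here we prove Theorem II.3. Write $x_i$ for the configuration on the block $\mathsf B_i$.

*Step 1: Factorizing the amplitudes.* For each outcome $x_i$ on $\mathsf B_i$, let $c_i(x_i)$ be a top Schmidt vector of $\psi_{x_i}$ on the qubits to the right of $\mathsf B_i$. Take any unit vector if $\psi_{x_i}=0$, and put $c_N=1$. The projector

$$P_i=\sum_{x_i}|x_i\rangle\langle x_i|\otimes|c_i(x_i)\rangle\langle c_i(x_i)|$$

satisfies $\|(1-P_i)\psi\|^2=\mathcal E(\mathsf B_i)$. Let $\phi=P_N\cdots P_1\psi$. Since $\psi-\phi=\sum_iP_N\cdots P_{i+1}(1-P_i)\psi$, we have $\|\psi-\phi\|\le\epsilon$.

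Applying the projectors in order gives

$$\phi(x)=f_1(x_1)\prod_{i=2}^Nf_i(x_{i-1},x_i),$$

where $f_1=\langle x_1,c_1(x_1)|\psi\rangle$ and $f_i=\langle x_i,c_i(x_i)|c_{i-1}(x_{i-1})\rangle$. Every factor has modulus at most one.

Round the real and imaginary parts of each value toward zero to dyadic rationals, changing the value by at most $\epsilon2^{-n}/(4n)$. The resulting vector $\phi'$ satisfies $\|\phi'\|\le1$ and $\|\phi'-\phi\|\le\epsilon/4$.

*Step 2: One hidden unit per table entry.* This step follows the idea of the universality construction in [24]. Let $H=n4^\ell$ and $\Lambda=\lceil8H/\epsilon\rceil$. For each rounded factor $f_i$ and each argument $y$ with $f_i(y)\ne1$, include the term

$$1+(f_i(y)-1)\Lambda^{-d(x,y)},$$

where $d$ is the Hamming distance on the bits that $f_i$ reads. Since $d(x,y)$ is affine in $x$, this term is a hidden unit of the form (1). There are at most $H$ such terms.

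For a given $x$, the terms with $d(x,y)=0$ multiply to $\phi'(x)$. Each other term is within $2/\Lambda$ of one, so their product is within $e^{\epsilon/4}-1\le\epsilon/2$ of one. Hence $\|\psi_w-\phi'\|\le\epsilon/2$, and $\|\psi_w-\psi\|\le2\epsilon$.

For the last claim of the theorem, use blocks of length $\ell=\lceil2\zeta\log(\sqrt C\,n/\epsilon)\rceil$, taking $C\ge1$. The final block may be shorter, but it has $\mathcal E=0$ because nothing lies to its right. ∎

## Appendix D: Conditional independence for tilted axes

### 1. Informational completeness

**Lemma D.1.** Measure a set $\mathsf W$ of $L$ qubits with a $\delta$-spread measurement, and let $z$ be the record. Every linear map $T:\mathcal H_{\mathsf W}\to\mathcal H_{\mathsf A}\otimes\mathcal H_{\mathsf W}$ satisfies

$$\sum_z\|\langle z|T|z\rangle\|^2\ge\delta^{2L}\|T\|_2^2\ge(\delta^2/2)^L\|T\|_1^2.$$

*Proof.* The second inequality holds because $T$ has rank at most $2^L$. The first is additive over an orthonormal basis of $\mathcal H_{\mathsf A}$, so we may assume that $T$ is an operator on $\mathsf W$. Let $\vec P=(X,Y,Z)$. For fixed axes, Parseval's identity on $\{\pm1\}^L$ gives

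$$\sum_{\text{outcomes}}|\langle z|T|z\rangle|^2=2^{-L}\sum_{J\subseteq\mathsf W}\Big|\operatorname{tr}\Big(T\bigotimes_{j\in J}\hat n_j\cdot\vec P\Big)\Big|^2.$$

The average of the $J$ term over the axes is a quadratic form in the numbers $\operatorname{tr}(TP)$, where $P$ runs over Pauli strings with support exactly $J$. By independence, its matrix is $\bigotimes_{j\in J}\mathbb E[\hat n_j\hat n_j^T]\succeq\delta^{2L}\mathbb 1$. Finally, $2^{-L}\sum_P|\operatorname{tr}(TP)|^2=\|T\|_2^2$, where the sum is over all Pauli strings. ∎

### 2. Progress of the top Schmidt coefficient

**Lemma D.2.** For each $\epsilon\in(0,1)$ there are $\eta>0$ and an integer $L\ge1$, depending only on $\epsilon,K,\xi,S_0$, with the following property for $\delta$-spread measurements. If $\mathcal E(\mathsf B)>\epsilon$ and $\mathsf W$ consists of the $L$ qubits immediately to the right of $\mathsf B$, then

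$$\mathcal E(\mathsf B\cup\mathsf W)\le\mathcal E(\mathsf B)-\eta^2(\delta^2/2)^L.$$

*Proof.* Let $\mathsf C$ now denote the qubits to the right of $\mathsf W$. For a record $x$ on $\mathsf B$, split off the top Schmidt term across $\mathsf A:\mathsf{WC}$:

$$\psi_x=e_x\otimes u_x+r_x,\qquad\|e_x\|=1,\qquad\langle e_x|r_x\rangle=0.$$

Define $T_x=\operatorname{tr}_{\mathsf C}|r_x\rangle\langle u_x|$, which maps $\mathcal H_{\mathsf W}$ to $\mathcal H_{\mathsf A}\otimes\mathcal H_{\mathsf W}$.

*Step 1: The gain is controlled by $T_x$.* Let $z$ be a record on $\mathsf W$. Contracting $\psi_{xz}$ with $u_{xz}/\|u_{xz}\|$ gives the vector $\|u_{xz}\|e_x+\langle z|T_x|z\rangle/\|u_{xz}\|$. Its two terms are orthogonal, and $\|u_{xz}\|^2\le p_x$. Hence

$$\nu_1(\psi_{xz})^2\ge\|u_{xz}\|^2+\frac{\|\langle z|T_x|z\rangle\|^2}{p_x}.$$

This also holds when $u_{xz}=0$, since the right side then vanishes. Sum over $z$ and $x$, and apply Lemma D.1 and Cauchy–Schwarz:

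$$\mathcal E(\mathsf B)-\mathcal E(\mathsf B\cup\mathsf W)\ge(\delta^2/2)^L\sum_x\frac{\|T_x\|_1^2}{p_x}\ge(\delta^2/2)^L\Big(\sum_x\|T_x\|_1\Big)^2.\tag{D1}$$

*Step 2: Clustering makes $T_x$ large.* Let $\alpha_x$ and $\alpha'_x$ be the unnormalized reduced states of $u_x$ and $r_x$ on $\mathsf C$. By polar decomposition, as in Uhlmann's theorem,

$$\|T_x\|_1=\big\|\sqrt{\alpha_x}\sqrt{\alpha'_x}\big\|_1\ge\operatorname{tr}\big(\sqrt{\alpha_x}\sqrt{\alpha'_x}\big).$$

These reduced states result from a measurement on $\mathsf{AB}$, namely obtaining $x$ and then testing for $e_x$. Lemma A.3 and data processing give

$$\sum_x\Big(\big\|\alpha_x-\|u_x\|^2\rho_{\mathsf C}\big\|_1+\big\|\alpha'_x-\|r_x\|^2\rho_{\mathsf C}\big\|_1\Big)\le\beta(L).$$

Give families of operators the norm $(\sum_x\|\cdot\|_2^2)^{1/2}$, and recall the Powers–Størmer inequality $\|\sqrt\alpha-\sqrt{\alpha'}\|_2^2\le\|\alpha-\alpha'\|_1$. It shows that $(\sqrt{\alpha_x})_x$ is within $\sqrt{\beta(L)}$ of $(\|u_x\|\sqrt{\rho_{\mathsf C}})_x$. Likewise, $(\sqrt{\alpha'_x})_x$ is within $\sqrt{\beta(L)}$ of $(\|r_x\|\sqrt{\rho_{\mathsf C}})_x$. All four families have norm at most one. Comparing inner products yields

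$$\sum_x\|T_x\|_1\ge\sum_x\|u_x\|\|r_x\|-2\sqrt{\beta(L)}.\tag{D2}$$

*Step 3: Both terms of the split carry weight.* Put $\lambda_x=\|\rho_{\mathsf A|x}\|_\infty$, so that

$$\sum_x\|u_x\|\|r_x\|=\mathbb E_x\sqrt{\lambda_x(1-\lambda_x)}.$$

Since $\mathcal E(\mathsf B)>\epsilon$, we have $1-\lambda_x\ge\epsilon/2$ with probability at least $\epsilon/2$. By concavity and Lemma A.2,

$$\mathbb E_x\lambda_x^{-t}\le\mathbb E_x\operatorname{tr}\rho_{\mathsf A|x}^{1-t}\le\operatorname{tr}\rho_{\mathsf A}^{1-t}\le M_0.$$

Thus $\lambda_x<(\epsilon/(4M_0))^{1/t}$ with probability at most $\epsilon/4$. It follows that

$$\sum_x\|u_x\|\|r_x\|\ge2\eta:=\frac\epsilon4\Big(\frac\epsilon2\Big)^{1/2}\Big(\frac\epsilon{4M_0}\Big)^{1/(2t)}.$$

Choose $L$ with $2\sqrt{\beta(L)}\le\eta$, and combine (D1) with (D2). ∎

### 3. Proof of Theorem II.4

Apply Lemma D.2 with $\epsilon=\epsilon_0$. Start from an empty interval at any cut and add $L$ qubits at a time. Since $0\le\mathcal E\le1$ and $\mathcal E$ is non-increasing, every interval of length

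$$\ell_0=L\big\lceil\eta^{-2}(2/\delta^2)^L\big\rceil\le C\delta^{-2L}$$

has $\mathcal E\le\epsilon_0$. Theorem II.2 gives (3) with $\kappa=2L$.

For part 1, choose blocks of length $\mathcal O(\zeta\log(n/\epsilon))$ so that $\sum_i\sqrt{\mathcal E(\mathsf B_i)}\le\epsilon^2$. By Jensen's and Markov's inequalities, the corresponding sum for the sampled basis is at most $\epsilon$ with probability at least $1-\epsilon$. Now apply Theorem II.3.

For part 2, split the chain into blocks of length $\ell_0$, with a possibly shorter block at the end. For fixed axes, the value of $\mathcal E$ on a block depends only on the axes in that block. On each full block, choose a realization whose value is at most the average, and hence at most $\epsilon_0$. Every interval of length $2\ell_0$ contains a full block. Theorem II.2 therefore applies to this fixed basis at length $2\ell_0$, and we absorb the factor of two into $C$. ∎

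## Appendix E: Conditional independence for non-negative amplitudes

Theorem II.5 follows from Theorems II.2 and II.3 and the next proposition with $\epsilon=\epsilon_0$.

**Proposition E.1.** For each $\epsilon\in(0,1)$ there is an $\ell_0$, depending only on $\epsilon,K,\xi,S_0$, with the following property. Every clustering state $\psi=\sqrt p$ has $\mathcal E(\mathsf B)\le\epsilon$ in the computational basis on all intervals of length $\ell_0$.

*Proof.* Choose positive integers $g$ and $m$ with

$$\beta(g)\le\epsilon/4,\qquad e^{S_0+1/2}\sqrt{5K\xi/m}\le\epsilon/8.$$

Define scales by $r_0=1$ and $r_{j+1}=m(g+2r_j)$. Put $Q=2mg$, $R=r_Q$ and $\ell_0=4R+g$. Let $\mathsf B=(k,k+\ell_0]$. All Shannon entropies below refer to $p$.

*Step 1: A scale at which more conditioning barely helps.* Let $\mathcal I=\{k+R,\dots,k+3R-1\}$. For $a\in\mathcal I$ and $r\le R$, let $h_a(r)$ be the entropy of the bits in $(a,a+g]$, conditioned on the $r$ adjacent bits on each side. All these bits lie in $\mathsf B$.

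The differences $\Delta_j(a)=h_a(r_j)-h_a(r_{j+1})$ are non-negative, and $\sum_{j<Q}\Delta_j(a)\le g$. So some $j<Q$ satisfies

$$\sum_{a\in\mathcal I}\Delta_j(a)\le2Rg/Q=R/m.$$

Let $a_1$ range over the first $R$ elements of $\mathcal I$, and put $a_i=a_1+(i-1)(g+2r_j)$ for $i\le m$. These points all lie in $\mathcal I$. By averaging, some choice of $a_1$ satisfies

$$\sum_{i=1}^m\Delta_j(a_i)\le1.\tag{E1}$$

Let $\mathsf J_i=(a_i,a_i+g]$, and let $\mathsf N_i$ consist of the $r_j$ sites on each side of $\mathsf J_i$. The blocks $\mathsf J_i\cup\mathsf N_i$ tile an interval $\Omega\subseteq\mathsf B$ of length $r_{j+1}$. Put $\mathsf J=\bigcup_i\mathsf J_i$.

*Step 2: A locally Markov state with constant overlap.* Define the unit vector

$$\chi(x)=\Big(p(x_{\mathsf J^c})\prod_{i=1}^mp(x_{\mathsf J_i}|x_{\mathsf N_i})\Big)^{1/2}.$$

Distributions conditioned on events of probability zero are chosen arbitrarily. Holevo's bound and subadditivity give $I(\Omega:\Omega^c)\le2S_0$. Using the chain rule and the fact that conditioning reduces entropy, we get

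$$H(\mathsf J|\mathsf J^c)\ge H(\mathsf J|\Omega\setminus\mathsf J)-2S_0\ge\sum_iH(\mathsf J_i|\Omega\setminus\mathsf J_i)-2S_0\ge\sum_ih_{a_i}(r_{j+1})-2S_0.$$

Together with (E1), this implies

$$D_{\rm KL}(p\,\|\,\chi^2)=\sum_ih_{a_i}(r_j)-H(\mathsf J|\mathsf J^c)\le2S_0+1.$$

Since $\psi=\sqrt p$, Jensen's inequality gives

$$\langle\chi|\psi\rangle=\mathbb E_{x\sim p}\sqrt{\chi(x)^2/p(x)}\ge e^{-S_0-1/2}.\tag{E2}$$

*Step 3: The state $\psi$ is nearly Markov on one block.* On the $i$th block, define the projector

$$\Pi_i=\sum_y|y\rangle\langle y|_{\mathsf N_i}\otimes|\pi_y\rangle\langle\pi_y|_{\mathsf J_i},\qquad\pi_y(x_{\mathsf J_i})=\sqrt{p(x_{\mathsf J_i}|y)}.$$

The blocks are disjoint, so $\Pi_i\chi=\chi$ for every $i$. Thus $G=\frac1m\sum_i(1-\Pi_i)$ annihilates $\chi$.

Distinct blocks $i$ and $i'$ are separated by at least $|i-i'|-1$ sites. By (2),

$$\operatorname{Var}_\psi(G)\le\frac1m\Big(1+\frac{2K}{1-e^{-1/\xi}}\Big)\le\frac{5K\xi}m.$$

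Therefore

$$\langle G\rangle\langle\chi|\psi\rangle=\langle\chi|\big(\langle G\rangle-G\big)|\psi\rangle\le\sqrt{5K\xi/m}.$$

By (E2) and the choice of $m$, we have $\langle G\rangle\le\epsilon/8$. Fix an $i$ with $\langle\Pi_i\rangle\ge1-\epsilon/8$.

*Step 4: That block cuts the chain.* Write $x=(v,z)$, where $z=x_{\mathsf J_i}$ and $v=(v_{\rm left},v_{\rm right})$ is the rest of the configuration. The string $v$ determines $y=x_{\mathsf N_i}$. Define the unit vectors

$$\chi'(v,z)=\pi_y(z)\sqrt{p(v)},\qquad\chi''(v,z)=\pi_y(z)\sqrt{p(v_{\rm left})\,p(v_{\rm right})}.$$

Let $\varphi(v)=\sum_z\pi_y(z)\psi(v,z)$. Positivity and Cauchy–Schwarz give $0\le\varphi(v)\le\sqrt{p(v)}$. Hence

$$\langle\chi'|\psi\rangle=\sum_v\sqrt{p(v)}\,\varphi(v)\ge\sum_v\varphi(v)^2=\langle\Pi_i\rangle,$$

and so $\|\psi-\chi'\|^2\le\epsilon/4$. Next, the inequality $(\sqrt a-\sqrt b)^2\le|a-b|$ and Lemma A.3 give $\|\chi'-\chi''\|^2\le\beta(g)\le\epsilon/4$.

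Once the bits in $\mathsf J_i\cup\mathsf N_i$ are fixed, $\chi''$ is a product between the left and the right. By (A2) and Lemma A.4(i),

$$\mathcal E(\mathsf B)\le\mathcal E(\mathsf J_i\cup\mathsf N_i)\le\|\psi-\chi''\|^2\le\epsilon.\qquad∎$$

## Appendix F: Chains with long-range conditional correlations

### 1. Proof of Proposition III.1

Start from the cluster state, whose amplitudes are proportional to $(-1)^{\sum_jx_jx_{j+1}}$. Encode each qubit by an isometry $V:\mathbb C^2\to(\mathbb C^2)^{\otimes d}$. Let $\mathsf B$ consist of $m$ consecutive code blocks, not including the first or last block of the chain.

Fix the axes, and let $z_j$ be the outcome on the $j$th block of $\mathsf B$. Up to isometries on $\mathsf A$ and $\mathsf C$, the post-measurement vector is the $2\times2$ matrix

$$\psi_z=2^{-1/2}\,HD_1HD_2\cdots D_mH,\qquad D_j=\operatorname{diag}\big(\langle z_j|V|0\rangle,\langle z_j|V|1\rangle\big),$$

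where $H$ is the Hadamard gate. Taking determinants and using Lemma A.4(iii) gives

$$\mathcal E(\mathsf B)\ge\frac14\prod_{j=1}^mq_j^2,\qquad q_j=\sum_{z_j}|\langle z_j|V|0\rangle|\,|\langle z_j|V|1\rangle|.$$

1. Take $d=1$ and $V=\mathbb 1$. Axes in the $XY$ plane give $q_j=1$.

2. Take $d=4$. Let $s_0,s_1$ be a real orthonormal basis of the spin-zero subspace. Put $V|0\rangle=(s_0+is_1)/\sqrt2$ and $V|1\rangle=(s_0-is_1)/\sqrt2$. These vectors are invariant under a common rotation, so we may assume that the common axis is $Z$. They are complex conjugates of each other, so $q_j=1$.

3. Take $V|\pm\rangle=|\pm\rangle^{\otimes d}$. Put $a_z=\langle z|V|+\rangle$ and $b_z=\langle z|V|-\rangle$. Then $q_j=\frac12\sum_z|a_z^2-b_z^2|$, which is at least the total variation distance between $|a_z|^2$ and $|b_z|^2$. Under either distribution, each qubit independently shows the wrong sign with probability at most $r^2/4$. A majority vote therefore errs with probability at most $2^d(r/2)^{d+1}=r^{d+1}/2$. Hence $q_j\ge1-r^{d+1}$. ∎

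### 2. Proof of Proposition III.2

Encode the 60 elements of the group $A_5$ in six qubits. For $i=0,\dots,m$, prepare the state $60^{-1/2}\sum_g|g\rangle_{\mathsf L_i}|g\rangle_{\mathsf R_i}$. On each pair $\mathsf R_{i-1}\mathsf L_i$, apply the unitary

$$|g,g'\rangle\mapsto|g^{-1}g'\rangle\otimes\mathcal F|g\rangle,$$

where $\mathcal F$ is the $60\times60$ discrete Fourier matrix.

The resulting measurement distribution is uniform over the strings $(g_0,s_1,t_1,\dots,s_m,t_m,h)$ with $h=g_0s_1\cdots s_m$. Each such string has probability $p_0=60^{-(2m+1)}$.

Suppose a succinct RBM and a scalar $Z$ satisfy $\|Z\psi_w-\psi\|\le1/4$. Consider the test $|Z\psi_w(x)|>\sqrt{p_0}/2$ for membership in the support. Every misclassified string contributes at least $p_0/4$ to the squared error. So at most $1/(4p_0)$ strings are misclassified. Hence, for at least three quarters of the $1/p_0$ tuples $(g_0,s,t)$, the correct $h$ is the only value that passes the test.

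Comparisons, iterated sums, and iterated products of integers and of integer polynomials are in $\mathsf{TC}^0$ [25]. The same therefore holds for iterated products of Gaussian rationals. So $|\psi_w(x)|^2$ can be computed exactly, as a fraction, in non-uniform $\mathsf{TC}^0$. Its values have polynomially many bits, so the threshold can be replaced by a rational with polynomially many bits without changing the test. Trying all 60 values of $h$ gives a $\mathsf{TC}^0$ circuit that computes $g_0s_1\cdots s_m$ on three quarters of the tuples.

Given $\gamma_1,\dots,\gamma_m\in A_5$, apply Kilian's randomization [26]. Draw $r_0,\dots,r_m$ and $t$ uniformly, and put $g_0=r_0$ and $s_i=r_{i-1}^{-1}\gamma_ir_i$. The tuple $(g_0,s,t)$ is uniform, and

$$\gamma_1\cdots\gamma_m=g_0s_1\cdots s_m\,r_m^{-1}.$$

The circuit thus gives the correct product with probability at least $3/4$ on every input. A majority over $\mathcal O(m)$ independent trials has error probability below $60^{-m}$, so one choice of the randomness works for all inputs.

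This places iterated multiplication in $A_5$ in non-uniform $\mathsf{TC}^0$. That problem is complete for $\mathsf{NC}^1$ under constant-depth reductions [27], so $\mathsf{NC}^1\subseteq\mathsf{TC}^0$. ∎
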